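# Consistency of Spherical Rotation Dimension Reduction by Rounding the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data with a cyclical structure can be summarized by a low-dimensional sphere, and Spherical Rotation Component Analysis (SRCA) fits such a sphere by least squares. Its main statistical guarantee is the strong consistency of the fitted center and radius under a second moment condition, which Luo, Purvis and Li approach through Huber's theory of M-estimators. We give a proof consisting of one chain of inequalities. The data are rounded to finitely many values, so that only finitely many frequencies have to converge. The tools are the triangle inequality and the scalar strong law of large numbers. We also give short proofs of the companion results on measurement error, asymptotic normality and mean squared error, and we identify the conditions that the original statements leave implicit.

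*Keywords:* sphere fitting, strong consistency, dimension reduction.

## 1 Introduction

A dimension reduction method that estimates a manifold should stabilize as the sample grows. For principal component analysis (PCA), this can be read off from the convergence of the sample covariance matrix. The SRCA estimator of Luo, Purvis and Li (2024), cited below as LPL, minimizes a nonconvex loss and has no closed form, so it needs a separate argument. Theorem numbers for LPL refer to arXiv:2204.10975.

### 1.1 Motivation: The Consistency Theorem

LPL state six theorems. We take their Theorem 4 as the main one, since it applies to every distribution with finite second moments, has the longest proof, and underlies their distributional result. It says that approximate minimizers of the sample loss over a compact parameter set converge almost surely to the minimizer $\theta_0$ of the population loss.

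Their proof checks five conditions and then invokes a theorem of Huber (1967). It involves a separability lemma, integrable bounds, gradient estimates and an intermediate value argument. None of this is needed once one works with the square root of the loss, which is a distance to a set.

LPL define $\theta_0$, in their condition (A-4), as the unique global minimizer of the population loss. Whenever that point exists, Theorem 3 below gives their conclusion with no added hypothesis. It need not exist (Section 4), so we prove convergence to the set of minimizers, which is always true.

### 1.2 Related Literature

Consistency for this problem can also be derived from the general approaches in Table 1.

| Approach | What the probabilistic step requires |
|---|---|
| Wald (1949), Huber (1967), used by LPL | Measurable local infima, integrable bounds, a finite cover of the parameter set |
| Ziezold (1977) | Convergence on a dense set of parameters, extended by equicontinuity |
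| Schötz (2022) | A strong law for epi-convergence of random functions |
| Pollard (1982), Jaffe (2022) | Almost sure convergence of empirical measures in a Wasserstein sense |
| This paper | Convergence of finitely many frequencies and two averages |

*Table 1: Routes to strong consistency.*

The closest work is Pollard (1982) on $k$-means, and the idea that a root mean squared distance changes little when the data are moved is taken from there. That route then needs the convergence of empirical measures in Wasserstein distance. Passing through a finitely valued quantizer is also a known device (Canas and Rosasco, 2012).

Our simplification is to drop the convergence theorem for measures. After rounding, the population law is eventually at most a constant close to one times the empirical law, and this one-sided bound suffices. No transport plan between the two laws is built, and the parameter set is never discretized. The step is elementary and may be folklore in other settings.

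For circles, Chernov and Lesort (2003) discuss nonexistence and nonuniqueness of the best fit. Al-Sharadqah and Chernov (2009) analyze its error through small-noise expansions.

## 2 Methodology

Throughout, $d'$ is the retained dimension, $d'<d$, and $|\cdot|$ is the Euclidean norm.

### 2.1 SRCA Revisited

Let $\mathcal I\subset\{1,\dots,d\}$ have $d'+1$ elements, and let $\Pi$ be the orthogonal projection onto those coordinates. For a nonsingular weight matrix $W=A^TA$ and a parameter $\theta=(c,r)\in\mathbb R^d\times(0,\infty)$, the SRCA loss is
$$\rho(x;\theta)=|A(x-c)|^2+r^2-2r\,|\Pi A(x-c)|.$$
The substitution $(x,c)\mapsto(Ax,Ac)$ preserves compactness, finiteness of moments and convergence. We make it once and assume from now on that $A$ is the identity.

Let $P_n$ be the empirical law of $x_1,\dots,x_n$, and let $\Theta$ be a nonempty set of parameters. A sequence $T_n\in\Theta$ is an *approximate minimizer* if
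$$\int\rho(x;T_n)\,dP_n-\inf_{\theta\in\Theta}\int\rho(x;\theta)\,dP_n\longrightarrow0,\tag{2.1}$$
almost surely when the data are random.

### 2.2 Geometric Loss Function

Let $U$ be the set of unit vectors in the range of $\Pi$, and let $S_{\mathcal I}(c,r)=c+rU$. For $u\in U$,
$$|x-c-ru|^2=|x-c|^2+r^2-2r\,u\cdot\Pi(x-c).$$
Minimizing over $u$ gives
$$f_\theta(x):=\sqrt{\rho(x;\theta)}=\min_{u\in U}|x-c-ru|=\operatorname{dist}\big(x,S_{\mathcal I}(c,r)\big).$$
By the triangle inequality,
$$|f_\theta(x)-f_{\theta'}(x')|\le|x-x'|+|c-c'|+|r-r'|.\tag{2.2}$$

Write $\|g\|_\mu=(\int|g|^2d\mu)^{1/2}$. For a law $P$ with finite second moments, define the *root losses*
$$F(\theta)=\|f_\theta\|_P,\qquad F_n(\theta)=\|f_\theta\|_{P_n}.$$
The triangle inequality in $L^2$ turns (2.2) into two facts.

* **(L1)** Moving the data by at most $\tau$ in root mean square changes a root loss by at most $\tau$.
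* **(L2)** Replacing $\theta$ by $\theta'$ changes a root loss by at most $|c-c'|+|r-r'|$.

### 2.3 Rounding Method

The main proof has three steps.

**Round.** Replace $x$ by a nearby value $q(x)$ from a fixed finite set. By (L1), this costs little.

**Compare.** Bound the probability of each value of $q$ by slightly more than its sample frequency. This compares the population and sample losses of all spheres at once.

**Restore.** Return to the original sample, using (L1) again.

## 3 Theoretical Results

We treat data near a true sphere first, then data from a general distribution, and finally the comparison with other methods. The main result is Theorem 3. All proofs are in Supplement A, and each depends only on Section 2.

### 3.1 Consistency

Suppose $x_i=y_i+\epsilon_i$ with $y_i\in S_{\mathcal I_0}(c_0,r_0)$, and put $\theta_0=(c_0,r_0)$. Define
$$\eta_n^2=\frac1n\sum_{i=1}^n|\epsilon_i|^2,\qquad \sigma_n^2=\min_v\frac1n\sum_{i=1}^n\big(v\cdot(y_i-\bar y)\big)^2,$$
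where $v$ runs over unit vectors supported on $\mathcal I_0$. Thus $\sigma_n>0$ exactly when the $y_i$ affinely span the plane of the sphere.

**Theorem 1.** *Let $(\mathcal I,c,r)$, with $|\mathcal I|=d'+1$, have sample loss no larger than that of $(\mathcal I_0,c_0,r_0)$. If $\delta:=2\eta_n<\sigma_n$, then $\mathcal I=\mathcal I_0$ and*
$$\max\{|c-c_0|,\,|r-r_0|\}\le\delta+\frac{r_0\,\delta}{\sigma_n-\delta}.$$

Without noise, this is the exact recovery in LPL's Theorem 2, for global minimizers and spanning data. With noise, it gives a rate and needs no compactness.

For the limiting statement, let $G_n(\theta)$ be the root loss on $y_1,\dots,y_n$.

**Theorem 2.** *Assume that*

* *(A0) $\mathcal I=\mathcal I_0$ is fixed, $\Theta$ is compact, and $\theta_0\in\Theta$;*
* *(A1) the $x_i$ lie in a bounded set;*
* *(A2) $n^{-1}\sum_{i\le n}|\epsilon_i|\to0$.*

*Then every approximate minimizer converges to $\theta_0$ if and only if*
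$$\liminf_{n\to\infty}G_n(\theta)>0\quad\text{for all }\theta\in\Theta\setminus\{\theta_0\}.\tag{3.1}$$

This is LPL's Theorem 3 with its identifiability condition made explicit. Their proof, by $\Gamma$-convergence, takes for granted that the noiseless loss has a limit whose only minimizer is $\theta_0$. That property implies (3.1).

### 3.2 Asymptotics

Now let $x_1,x_2,\dots$ be i.i.d. with a law $P$ that has finite second moments. Fix $\mathcal I$ and put $F^*=\inf_\Theta F$.

**Theorem 3 (main theorem).** *Let $T_n$ be an approximate minimizer.*

*(a) For any $\Theta$, both $F_n(T_n)$ and $F(T_n)$ converge to $F^*$ almost surely.*

*(b) If $\Theta$ is compact, then exact sample minimizers exist, the set $\Theta_0=\arg\min_\Theta F$ is nonempty, and $\operatorname{dist}(T_n,\Theta_0)\to0$ almost surely. In particular, if $\Theta_0=\{\theta_0\}$, then $T_n\to\theta_0$ almost surely and in probability.*

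Part (b) contains LPL's Theorem 4, in which the parameter set is $[-C,C]^d\times[R_0,R]$. As usual, estimators are taken to be measurable when we speak of convergence in probability.

For the limiting distribution, put $s(v)=v/|v|$ and $s(0)=0$, and define
$$\psi(x;\theta)=2\Big(c-x+r\,s(\Pi(x-c)),\ r-|\Pi(x-c)|\Big),\qquad\lambda(\theta)=\int\psi(x;\theta)\,dP.$$
We regard $\psi$ as a column vector. It equals $\nabla_\theta\rho$ wherever $\Pi(x-c)\ne0$.

**Theorem 4.** *Let $d'\ge1$, and let $\theta_0$ be a minimizer of $F$ in the interior of $\Theta$. Then $\lambda(\theta_0)=0$, and $\lambda$ has a derivative $\Lambda$ at $\theta_0$.*

*Suppose further that $\Lambda$ is invertible, and that $T_n\to\theta_0$ and $n^{-1/2}\sum_i\psi(x_i;T_n)\to0$ in probability. Then*
$$\frac1{\sqrt n}\sum_{i=1}^n\psi(x_i;\theta_0)+\sqrt n\,\lambda(T_n)\to0\quad\text{in probability},\tag{3.2}$$
*and $\sqrt n(T_n-\theta_0)$ converges in law to $N(0,\Lambda^{-1}\Sigma\Lambda^{-T})$, where $\Sigma=\operatorname{Cov}_P\psi(x;\theta_0)$.*

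This is a corrected form of LPL's Theorem 5. We state interiority and invertibility as hypotheses. We also prove (3.2) in Huber's form, whereas LPL print it with $T_n$ in the sum and with almost sure convergence. No density or inverse moment assumption is needed.

### 3.3 Loss Function Minimization

Let $H$ be the $d'$-dimensional PCA plane of $x_1,\dots,x_n$. Let $S_1$ be the sphere given by spherical PCA (Li, Mukhopadhyay and Dunson, 2022), which lies in the $(d'+1)$-dimensional PCA plane.

**Theorem 5.** *Let $S$ range over the spheres $S_{\mathcal I}(c,r)$ in PCA coordinates, with identity weight matrix. Then*
$$\inf_S\sum_i\operatorname{dist}^2(x_i,S)\le\min\Big\{\sum_i\operatorname{dist}^2(x_i,H),\ \sum_i\operatorname{dist}^2(x_i,S_1)\Big\}.$$

When the infimum is attained, a minimizer is an SRCA sphere, and this is LPL's Theorem 6. It is not attained for three distinct collinear points when $d'=1$ (Chernov and Lesort, 2003).

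## 4 Examples

Two examples explain the form of our statements. In both, $d=2$, $d'=1$ and $\Theta=[-4,4]^2\times[1/4,4]$.

### 4.1 Several Population Minimizers

This example adapts a symmetry argument of Chernov and Lesort (2003). Let $P$ be uniform on $(-1,0)$, $(0,0)$ and $(1,0)$. Circles centered at the origin have
$$F\ge\sqrt{\operatorname{Var}_P|x|}=\sqrt{2/9}>0.47,$$
while $c=(0,1)$, $r=1$ gives $F=\sqrt{2/3}\,(\sqrt2-1)<0.34$. So no minimizer has $c=0$. Since $F(c,r)=F(-c,r)$, there are at least two minimizers.

By Theorem 3(a) and the strong law, the constant sequence at either minimizer satisfies (2.1). Hence no single point is the limit of all approximate minimizers. By (L1), the same holds after adding independent noise that is uniform on the centered disc of radius $0.05$. Assuming a density therefore does not restore uniqueness.

### 4.2 Data That Do Not Determine the Sphere

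Let the data alternate between $(1,0)$ and $(-1,0)$, without noise. Both $((0,0),1)$ and $((0,1),\sqrt2)$ qualify as the true parameter, and no estimator converges to both. LPL's Theorems 2 and 3 thus need a condition such as $\sigma_n>0$ or (3.1).

For even $n$, the parameter $((3,0),3)$ has positive loss and satisfies $\sum_i\psi(x_i;\theta)=0$. Gradient descent started there does not move. So the convergence to the optimum in LPL's Theorem 1 fails for some starting points, and we make no claim about that algorithm.

## 5 Contribution

We have reduced the strong consistency of SRCA to the convergence of finitely many frequencies and two averages. Compactness and continuity in the parameter enter only in the last, deterministic step. The proof of Theorem 3(a) uses nothing about spheres beyond (L1), so it also applies when the index set or the rotation is optimized together with the center and radius.

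The companion results follow by direct arguments, and the measurement error result gains an explicit finite-sample bound. We have not addressed which distributions have a unique best sphere, or which initializations lead gradient descent to it.

## A Related Proofs

### A.1 Proof of Theorem 1

The true sphere has root loss at most $\eta_n$ on the $x_i$, and hence so does $S_{\mathcal I}(c,r)$. By (L1), the root loss $G$ of $S_{\mathcal I}(c,r)$ on the $y_i$ is at most $\delta$.

Suppose $j\in\mathcal I_0\setminus\mathcal I$. Every point of $S_{\mathcal I}(c,r)$ has $j$th coordinate $c_j$, so
$$G^2\ge\frac1n\sum_i(y_{ij}-c_j)^2\ge\sigma_n^2>\delta^2,$$
a contradiction. The two index sets have the same size, so $\mathcal I=\mathcal I_0$.

Translate so that $c_0=0$. Put $a=\Pi c$ and $t_i=|y_i-a|$. Then
$$G^2=|c-a|^2+\frac1n\sum_i(t_i-r)^2\le\delta^2.$$
Therefore $|c-a|$, $|\bar t-r|$ and the standard deviation of the $t_i$ are all at most $\delta$.

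Since $|y_i|=r_0$, we have $|t_i-r_0|\le|a|$ and $t_i^2-t_k^2=-2a\cdot(y_i-y_k)$. The latter is the linearization familiar from algebraic circle fitting. It follows that
$$|a\cdot(y_i-y_k)|\le(r_0+|a|)\,|t_i-t_k|.$$
Squaring and averaging over all pairs $(i,k)$ gives $\sigma_n|a|\le(r_0+|a|)\delta$, that is, $|a|\le r_0\delta/(\sigma_n-\delta)$. Both $|c|$ and $|r-r_0|$ are at most $\delta+|a|$. ∎

### A.2 Proof of Theorem 2

By (A1), the $|\epsilon_i|$ are bounded by some $M$, so $\eta_n^2\le Mn^{-1}\sum_i|\epsilon_i|\to0$. By (L1), $|F_n-G_n|\le\eta_n$ on $\Theta$. Since $G_n(\theta_0)=0$, condition (2.1) is equivalent to $G_n(T_n)\to0$.

Assume (3.1), and let $T_n$ be an approximate minimizer. If $T_{n_k}\to\theta$, then $G_{n_k}(\theta)\to0$ by (L2), so $\theta=\theta_0$. Compactness gives $T_n\to\theta_0$.

Conversely, suppose $G_{n_k}(\theta)\to0$ for some $\theta\ne\theta_0$. The sequence equal to $\theta$ at the times $n_k$ and to $\theta_0$ otherwise satisfies (2.1) and does not converge to $\theta_0$. ∎

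### A.3 Proof of Theorem 3

(a) Fix $\tau>0$ and a parameter $\theta_\tau\in\Theta$ with $F(\theta_\tau)<F^*+\tau$. Choose a Borel map $q:\mathbb R^d\to\mathbb R^d$ with finitely many values such that $\|x-q(x)\|_P<\tau$. Since $P$ has finite second moments, it suffices to round to a fine grid inside a large cube and to set $q=0$ outside.

By the strong law of large numbers, almost surely the following hold for all large $n$:

1. $P(q=v)\le(1+\tau)^2P_n(q=v)$ for each of the finitely many values $v$ of $q$;
2. $\|x-q(x)\|_{P_n}<\tau$;
3. $F_n(T_n)<F^*+\tau$, by (2.1) and $F_n(\theta_\tau)\to F(\theta_\tau)$.

For such $n$, put $f=f_{T_n}$. Then
$$F^*\le F(T_n)\le\|f\circ q\|_P+\tau\le(1+\tau)\|f\circ q\|_{P_n}+\tau\le(1+\tau)\big(F_n(T_n)+\tau\big)+\tau.$$
The second inequality is (L1). The third is item 1, multiplied by $f(v)^2$ and summed over $v$. The fourth is (L1) with item 2.

Combine this chain with item 3 and let $\tau=1/k\to0$. Almost surely, $F_n(T_n)\to F^*$ and $F(T_n)\to F^*$.

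(b) By (L2), $F_n$ and $F$ are continuous, so they attain their minima on $\Theta$. By (a) and continuity, almost surely every limit point of $T_n$ lies in $\Theta_0$. Since $\Theta$ is compact, $\operatorname{dist}(T_n,\Theta_0)\to0$. Almost sure convergence implies convergence in probability. ∎

### A.4 Proof of Theorem 4

Write $\theta_0=(c_0,r_0)$. For $x\sim P$, put $z=\Pi(x-c_0)$ and $t=|z|$. The letter $K$ denotes constants that do not depend on $x$ or on the increment $h$ below.

**Integrability of $1/t$.** Minimality keeps mass away from the singularity of the loss, much as a Fréchet mean has no mass on its cut locus (Le and Barden, 2014). For $e\in U$ and small $b>0$,
$$0\le F^2(c_0+be,r_0)+F^2(c_0-be,r_0)-2F^2(\theta_0)=2b^2\,(1-r_0\,\mathbb E D_b),$$
where
$$D_b=\frac{|z+be|+|z-be|-2|z|}{b^2}\ge0.$$
As $b\to0$, $D_b$ tends to $(1-(e\cdot s(z))^2)/t$ if $t>0$, and to $+\infty$ if $t=0$. By Fatou's lemma, the limit has expectation at most $1/r_0$. Hence $t>0$ almost surely. Summing over an orthonormal basis of the range of $\Pi$ gives
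$$d'\,\mathbb E[1/t]\le(d'+1)/r_0.$$
So $m(x)=1+1/t$ is integrable.

The function $\rho(x;\cdot)$ is thus almost surely differentiable at $\theta_0$. It is also Lipschitz near $\theta_0$ with constant $K(1+|x|)$. Dominated convergence gives $\lambda(\theta_0)=\nabla(F^2)(\theta_0)=0$.

**Linearization.** For $t>0$, let $J(x)$ be the derivative of $\psi(x;\cdot)$ at $\theta_0$. For every $v$,
$$|s(v)-s(z)|\le|s(v)-v/t|+|v-z|/t\le2|v-z|/t.$$
Hence $|\psi(x;\theta_0+h)-\psi(x;\theta_0)|\le Km|h|$ and $\|J\|\le Km$.

If $|h|\le t/2$, then $|\Pi(x-c)|\ge t/2$ and $|r|\le r_0+t/2$ along the segment from $\theta_0$ to $\theta_0+h$. The second derivatives of $\psi$ there are bounded by $K(t^{-1}+t^{-2})=Km/t$. Use Taylor's theorem in this case and the preceding bounds when $|h|>t/2$. For $|h|\le\gamma$, we obtain
$$|\psi(x;\theta_0+h)-\psi(x;\theta_0)-J(x)h|\le|h|\,w_\gamma(x),\qquad w_\gamma=Km\min(1,\gamma/t).\tag{A.1}$$
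By dominated convergence, $\mathbb Ew_\gamma\to0$ as $\gamma\to0$. Taking expectations in (A.1) gives $\lambda(\theta_0+h)=\Lambda h+o(|h|)$ with $\Lambda=\mathbb EJ$.

**Limit law.** The rest is the classical argument for estimating equations. Put $h_n=T_n-\theta_0$ and $Z_n=n^{-1/2}\sum_i\psi(x_i;\theta_0)$. Since $|\psi(x;\theta_0)|\le K(1+|x|)$, the central limit theorem gives $Z_n\Rightarrow N(0,\Sigma)$.

Average (A.1) over the sample on the event $|h_n|\le\gamma$, whose probability tends to one. Apply the law of large numbers to $J$ and $w_\gamma$, and then let $\gamma\to0$. This yields
$$o_P(1)=\frac1{\sqrt n}\sum_i\psi(x_i;T_n)=Z_n+\Lambda\sqrt n\,h_n+o_P(1)\sqrt n\,|h_n|.$$
As $\Lambda$ is invertible, $\sqrt n\,h_n=O_P(1)$, and therefore $\sqrt n\,h_n=-\Lambda^{-1}Z_n+o_P(1)$. This proves the limit law. Since $\sqrt n\,\lambda(T_n)=\Lambda\sqrt n\,h_n+o_P(1)$, it also proves (3.2). ∎

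### A.5 Proof of Theorem 5

The idea of approximating the plane by large spheres is LPL's. We replace the approximation result they cite by a direct limit.

Use centered PCA coordinates and take $\mathcal I=\{1,\dots,d'+1\}$. The sphere $S_1$ is one of the competitors, which gives one of the two inequalities.

For the other, write $x=(u,t,w)\in\mathbb R^{d'}\times\mathbb R\times\mathbb R^{d-d'-1}$, so that $H=\{t=0,\ w=0\}$. The sphere with center $(0,r,0)$ and radius $r$ has squared distance from $x$ equal to
$$|w|^2+\left(\frac{|u|^2+t^2-2rt}{\sqrt{|u|^2+(t-r)^2}+r}\right)^2\ \xrightarrow[r\to\infty]{}\ |w|^2+t^2=\operatorname{dist}^2(x,H).$$
Summing over the $n$ data points completes the proof. ∎
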